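# Rademacher Bounds for Reshaped Tensor Nuclear Norms by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the Rademacher complexity bound of Wimalawarne and Mamitsuka for tensor completion with the reshaped tensor nuclear norm. The difficult step is to bound the spectral norm of a random sign tensor. We do this by shrinking a product of balls toward a maximizer and applying Jensen's inequality. No covering, Gaussian variable, relative entropy or high moment is needed. The proof gives the constant 2 and a smaller dependence on the modes than the original statement. It also gives the companion bound for the latent norm, with a constant independent of the number of reshapings.

**Keywords** Tensor nuclear norm, Reshaping, Rademacher complexity, Random tensors

## 1 Introduction

Tensor completion estimates the missing entries of a tensor from the observed ones. A common way to exploit low rank in this problem is to constrain a convex norm. The generalization error is then controlled by the Rademacher complexity of a norm ball.

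Wimalawarne and Mamitsuka [13] proposed merging groups of modes before applying the tensor nuclear norm. Their main result [13, Theorem 1] bounds the resulting complexity by the product of a rank based component and a mode based component. The first comes from linear algebra. The second carries the difficulty. They obtain it by quoting a spectral norm bound for Gaussian tensors [10] and transferring it to random signs.

In this paper, we derive the mode based component directly from a deterministic inequality with a proof of a few lines (Section 3.2). We also prove the routine steps, so the whole argument rests on linear algebra, Jensen's inequality and the scaling of volume. The same inequality gives [13, Theorem 2] for the latent norm.

Our notation is as follows. Tensors are real and logarithms are natural. The mode-$k$ unfolding of $\mathcal W\in\mathbb R^{n_1\times\cdots\times n_K}$ is $W_{(k)}$, and the ranks $(r_1,\dots,r_K)$ of the unfoldings form the multilinear rank. For $\mathcal A\in\mathbb R^{N_1\times\cdots\times N_M}$ and $x=(x_1,\dots,x_M)$ with $x_j\in\mathbb R^{N_j}$, we write $\mathcal A(x)=\langle\mathcal A,x_1\otimes\cdots\otimes x_M\rangle$. We put
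$$N=\sum_{j=1}^M N_j,\qquad B=\{x\in\mathbb R^N:\|x_j\|_2\le1\text{ for all }j\},\qquad \|\mathcal A\|_{\rm op}=\max_{x\in B}\mathcal A(x).$$

## 2 Review of Spectral Norm Bounds

Several known methods could supply the mode based component. We recall the four simplest that we know.

Tomioka and Suzuki [12] obtain the order $\sqrt{N\log M}$ by covering. They choose a net of each sphere, bound its size by packing, and control the error of moving a maximizer to the nets. A union bound then gives a tail estimate, which can be integrated.

Yang [14] obtains $\sum_j\sqrt{N_j}$ for Gaussian tensors. The proof checks an increment inequality by induction on the modes and invokes the Sudakov–Fernique comparison theorem. Random signs require a further comparison.

Dartois and McKenna [5] bound an even power of the spectral norm by the corresponding moment of $\mathcal A(x)$ over a product of spheres. In the real case they use induction on the modes together with Gaussian and chi-squared moments. The resulting ratios of Gamma functions must then be estimated.

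The work closest to ours is that of Aden-Ali [1], who uses the fact that independent centered perturbations of the arguments do not change the mean of a multilinear form. He combines this with the PAC-Bayesian lemma, the relative entropy of Gaussian measures, and a second moment identity for the perturbed form. Catoni and Giulini [3] applied the PAC-Bayesian approach to matrices earlier.

## 3 Proposed Method: Shrinking and Averaging

### 3.1 Reshaping and Nuclear Norms

We first recall the objects of [13].

**Definition 1 (Reshaping)** Let $D=(D_1,\dots,D_M)$ be a partition of the modes $\{1,\dots,K\}$, and let $N_j=\prod_{p\in D_j}n_p$. The reshaped tensor $\mathcal W_D\in\mathbb R^{N_1\times\cdots\times N_M}$ is obtained from $\mathcal W$ by treating the indices in each $D_j$ as a single index.

An *$R$-term decomposition* of $\mathcal A$ is an expression
$$\mathcal A=\sum_{i=1}^R\gamma_i\,u_{1i}\otimes\cdots\otimes u_{Mi},\qquad\|u_{ji}\|_2=1,\quad\gamma_1\ge\cdots\ge\gamma_R\ge0.\tag{1}$$
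The CP rank is the least possible $R$. The nuclear norm $\|\mathcal A\|_*$ is the infimum of $\sum_i\gamma_i$ over all decompositions, so every decomposition satisfies
$$\|\mathcal A\|_*\le R\gamma_1.\tag{2}$$

The reshaped tensor nuclear norm of $\mathcal W$ is $\|\mathcal W_D\|_*$. For partitions $D^{(1)},\dots,D^{(G)}$, its latent version is
$$\|\mathcal W\|_{\rm rl}=\inf_{\mathcal W^{(1)}+\cdots+\mathcal W^{(G)}=\mathcal W}\ \sum_{g=1}^G\|\mathcal W^{(g)}_{D^{(g)}}\|_*.$$

### 3.2 The Averaging Inequality

Fix a tensor $\mathcal A$ and a point $u\in B$ with $\mathcal A(u)=\|\mathcal A\|_{\rm op}$. Let $x$ be uniform on $B$, and shrink it toward $u$:
$$y=(1-\varepsilon)u+\varepsilon x,\qquad\varepsilon=\frac1{4M}.$$
The vectors $y_1,\dots,y_M$ are independent with means $(1-\varepsilon)u_j$. By multilinearity,
$$\mathbb E\,\mathcal A(y)=(1-\varepsilon)^M\|\mathcal A\|_{\rm op}\ge\tfrac34\|\mathcal A\|_{\rm op}.$$
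Since $B$ is convex, $y$ is uniform on a subset of $B$ of volume $\varepsilon^N\operatorname{vol}(B)$. Hence $\mathbb E\,e^{\mathcal A(y)}\le\varepsilon^{-N}\,\mathbb E\,e^{\mathcal A(x)}$, and Jensen's inequality gives
$$\boxed{\ \exp\left(\tfrac34\|\mathcal A\|_{\rm op}\right)\le(4M)^N\,\mathbb E_x\,e^{\mathcal A(x)}.\ }\tag{3}$$
The maximizer no longer appears on the right. For a random tensor, it is therefore enough to estimate the form at one fixed point.

### 3.3 Relation to Earlier Arguments

Each idea in (3) has a precedent. Salem and Zygmund [11] bounded the maximum of a random polynomial by integrating its exponential near a maximizer. Blum and Kalai [2] shrank a convex set toward an optimum and compared volumes in their analysis of universal portfolios. Multilinearity is used as in [1].

One can view (3) as a PAC-Bayesian argument with a uniform prior and a uniform posterior. This choice is the source of the simplification. The change of measure becomes the restriction of a positive integral to a subset, so no variational formula or entropy is needed. The perturbed point stays in $B$, so no second moment has to be computed. Compared with covering, the volume ratio is applied directly, with no net to construct and no approximation error to control.

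Table 1 summarizes the comparison. Some of the earlier methods give sharper constants or treat more general random tensors, which the present problem does not require.

**Table 1:** Steps needed to pass from the form at a fixed point to its maximum.

| Method | General tools | Further steps |
|---|---|---|
| Covering [12] | Nets, packing by volume, union bound | Approximation error, integration of the tail |
| Comparison [14] | Sudakov–Fernique theorem | Increment inequality, transfer to signs |
| Moments [5] | Gaussian and chi-squared moments | Induction on modes, Gamma function estimates |
| PAC-Bayes [1] | Variational formula, Gaussian relative entropy | Mean and second moment of the perturbed form |
| This paper | Jensen's inequality, scaling of volume | Mean of the perturbed form |

## 4 Theory

Let $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_K}$ be the target tensor, $\mathrm S$ a nonempty set of positions, and $l$ a loss. As in [13], the Rademacher complexity of a class $\mathsf W$ is
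$$R_{\rm S}(l\circ\mathsf W)=\frac1{|\mathrm S|}\,\mathbb E_\sigma\sup_{\mathcal V\in\mathsf W}\sum_{\alpha\in\mathrm S}\sigma_\alpha\,l(\mathcal X_\alpha,\mathcal V_\alpha),$$
where the $\sigma_\alpha$ are independent uniform signs. We denote the rank based and mode based components by
$$\rho(D)=\frac{\prod_{k=1}^Kr_k}{\max_j\prod_{i\in D_j}r_i},\qquad\mu(D)=\log(4M)\sum_{j=1}^M\sqrt{\prod_{p\in D_j}n_p}.$$

The statement in [13] leaves two conventions to its proof, and we make them explicit.

First, the class has radius $t$, while the bounds involve a tensor $\mathcal W$. The two must be linked, since for a linear loss the complexity is proportional to $t$. The proof in [13] replaces the largest norm in the class by the norm of $\mathcal W$. We prove a bound for every $t$ and then set $t=\|\mathcal W_D\|_*$.

Second, the "singular values" in [13, Lemmas 2–4] are the weights of a decomposition (1), and $\gamma_1$ is the leading weight. Decompositions are not unique, so we allow every decomposition of the relevant length.

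**Theorem 1** *Let $D=(D_1,\dots,D_M)$ be a partition of the modes, and let $\mathsf W$ be the ball $\{\mathcal V:\|\mathcal V_D\|_*\le t\}$ or any nonempty subset of it. Assume that every $l(\mathcal X_\alpha,\cdot)$ is $\Lambda$-Lipschitz. Then*
$$R_{\rm S}(l\circ\mathsf W)\le\frac{2\Lambda t}{|\mathrm S|}\sqrt{\log(4M)\sum_{j=1}^MN_j}\ \le\ \frac{2\Lambda t}{|\mathrm S|}\,\mu(D).\tag{4}$$
*In particular, let $t=\|\mathcal W_D\|_*$ for a nonzero tensor $\mathcal W$.*

*(a) If $\mathcal W$ has multilinear rank $(r_1,\dots,r_K)$, then $\mathcal W_D$ has a $\rho(D)$-term decomposition, and*
$$R_{\rm S}(l\circ\mathsf W)\le\frac{2\Lambda}{|\mathrm S|}\,\rho(D)\,\gamma_1(\mathcal W_D)\,\mu(D).$$
*Here $\gamma_1(\mathcal W_D)$ may be the leading weight of any such decomposition, or the spectral norm $\|\mathcal W_D\|_{\rm op}$.*

*(b) If $\mathcal W$ has CP rank $r_{cp}$, then $\mathcal W_D$ has an $r_{cp}$-term decomposition, and*
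$$R_{\rm S}(l\circ\mathsf W)\le\frac{2\Lambda}{|\mathrm S|}\,r_{cp}\,\gamma_1(\mathcal W_D)\,\mu(D).$$
*Here $\gamma_1(\mathcal W_D)$ may be the leading weight of any such decomposition.*

Parts (a) and (b) are [13, Theorem 1] with $c=2$. One may instead read that theorem as imposing the rank condition on every member of the class, with $\gamma_1$ replaced by its supremum over the class. This version follows in the same way, because (4) applies to subsets with $t=\sup_{\mathcal V\in\mathsf W}\|\mathcal V_D\|_*$.

In part (b), $\gamma_1$ cannot be read as the spectral norm. Theorem 3 in Appendix B shows that the resulting statement is false for every constant $c$.

The corresponding result for the latent norm is as follows.

**Theorem 2** *Let $\mathsf W$ be a nonempty subset of $\{\mathcal V:\|\mathcal V\|_{\rm rl}\le t\}$, and let the loss be as in Theorem 1. Then*
$$R_{\rm S}(l\circ\mathsf W)\le\frac{3\Lambda t}{|\mathrm S|}\max_g\mu(D^{(g)}).$$
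*If $t=\|\mathcal W\|_{\rm rl}$ for a nonzero $\mathcal W$, then, with $\gamma_1$ as in Theorem 1, the factor $t$ may be replaced by*

*(a) $\min_g\rho(D^{(g)})\,\gamma_1(\mathcal W_{D^{(g)}})$ when $\mathcal W$ has multilinear rank $(r_1,\dots,r_K)$;*

*(b) $r_{cp}\min_g\gamma_1(\mathcal W_{D^{(g)}})$ when $\mathcal W$ has CP rank $r_{cp}$.*

This is [13, Theorem 2] with $c=3$, where the $g$th candidate in the minimum places all of $\mathcal W$ in the $g$th latent tensor. Equation (18) of [13] bounds an expected maximum over $g$ by the largest of the individual bounds, a step that needs justification. Our proof supplies it by counting the possible reshapings.

### 4.1 Removing the Logarithm

Each mode can be shrunk at its own rate. In Section 3.2, take $y_j=(1-\varepsilon_j)u_j+\varepsilon_jx_j$ with $\varepsilon_j=N_j/(4N)$. We still have $\prod_j(1-\varepsilon_j)\ge1-\sum_j\varepsilon_j=3/4$. Thus (3) holds with $(4M)^N$ replaced by $e^H$, where, using $\log z\le\sqrt z$,
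$$H=\sum_jN_j\log\frac{4N}{N_j}\le2\sqrt N\sum_j\sqrt{N_j}\le2\Big(\sum_j\sqrt{N_j}\Big)^2.$$
The proof of Lemma 2 below then bounds the expected spectral norm by $\frac43\sqrt{2H}$. Hence Theorem 1 also holds with $2\mu(D)$ replaced by $\frac83\sum_j\sqrt{N_j}$. This is the order given by Gaussian comparison [14].

## 5 Conclusions

The Rademacher bounds for both reshaped nuclear norms follow from the averaging inequality (3) and routine steps. The order of the underlying spectral norm estimate was already known [12, 14]. Our contribution is a shorter derivation from first principles. It applies directly to signs on an arbitrary set of positions and gives explicit constants in both theorems.

## A Duality for Reshaped Nuclear Norms

Only the easy direction of duality is needed.

**Lemma 1** *For tensors $\mathcal Y$ and $\mathcal V$ of the same size,*
$$\langle\mathcal Y,\mathcal V\rangle\le\|\mathcal Y_D\|_{\rm op}\|\mathcal V_D\|_*\qquad\text{and}\qquad\langle\mathcal Y,\mathcal V\rangle\le\Big(\max_g\|\mathcal Y_{D^{(g)}}\|_{\rm op}\Big)\|\mathcal V\|_{\rm rl}.$$

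*Proof* Reshaping preserves inner products, so any decomposition (1) of $\mathcal V_D$ gives
$$\langle\mathcal Y,\mathcal V\rangle=\sum_i\gamma_i\,\mathcal Y_D(u_{1i},\dots,u_{Mi})\le\|\mathcal Y_D\|_{\rm op}\sum_i\gamma_i.$$
Taking the infimum proves the first inequality. For the second, apply the first to each term of $\mathcal V=\sum_g\mathcal V^{(g)}$ and take the infimum again. □

## B Proofs of the Theorems

Let $\Sigma$ be the tensor with entry $\sigma_\alpha$ at each $\alpha\in\mathrm S$ and zeros elsewhere. We begin with the mode based component.

**Lemma 2** *For every partition $D$ and every $s>0$,*
$$\mathbb E_\sigma\exp\left(\tfrac34s\|\Sigma_D\|_{\rm op}\right)\le(4M)^Ne^{s^2/2}.\tag{5}$$
*Consequently, $\mathbb E_\sigma\|\Sigma_D\|_{\rm op}\le2\sqrt{N\log(4M)}$.*

*Proof* For fixed $x\in B$, the entries $z_\alpha$ of $x_1\otimes\cdots\otimes x_M$ satisfy $\sum_\alpha z_\alpha^2=\prod_j\|x_j\|_2^2\le1$. Since $\cosh a\le e^{a^2/2}$,
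$$\mathbb E_\sigma\,e^{s\Sigma_D(x)}=\prod_{\alpha\in\mathrm S}\cosh(sz_\alpha)\le e^{s^2/2}.$$
Applying (3) to $s\Sigma_D$ and averaging over $\sigma$ gives (5). By Jensen's inequality,
$$\tfrac34\,\mathbb E_\sigma\|\Sigma_D\|_{\rm op}\le\frac{N\log(4M)}s+\frac s2.$$
Take $s=\sqrt{2N\log(4M)}$ and note that $\frac43\sqrt2<2$. □

The next two lemmas are standard, and we include their proofs for completeness. The first is the contraction principle [8], in the form given in [9].

**Lemma 3** *If $\mathsf W$ is nonempty and bounded and each $\phi_\alpha:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz, then*
$$\mathbb E_\sigma\sup_{\mathcal V\in\mathsf W}\sum_{\alpha\in\mathrm S}\sigma_\alpha\phi_\alpha(\mathcal V_\alpha)\le\Lambda\,\mathbb E_\sigma\sup_{\mathcal V\in\mathsf W}\langle\Sigma,\mathcal V\rangle.$$

*Proof* Fix all signs except $\sigma_\alpha$, and let $f(\mathcal V)$ be the sum of the other terms. The average of the supremum over $\sigma_\alpha$ is
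$$\tfrac12\sup_{\mathcal V,\mathcal V'}\big[f(\mathcal V)+f(\mathcal V')+\phi_\alpha(\mathcal V_\alpha)-\phi_\alpha(\mathcal V'_\alpha)\big]\le\tfrac12\sup_{\mathcal V,\mathcal V'}\big[f(\mathcal V)+f(\mathcal V')+\Lambda|\mathcal V_\alpha-\mathcal V'_\alpha|\big].$$
By symmetry in $\mathcal V$ and $\mathcal V'$, the absolute value can be dropped. The right side is then the original average with $\phi_\alpha(v)$ replaced by $\Lambda v$. Make this replacement for each $\alpha$ in turn. □

The second gives the rank based component. It uses the same decompositions as [13], where the one in part (a) is credited to [7, Chapter 8].

**Lemma 4** *Let $\mathcal W\ne0$.*

*(a) If $\mathcal W$ has multilinear rank $(r_1,\dots,r_K)$, then $\mathcal W_D$ has a $\rho(D)$-term decomposition with $\gamma_1\le\|\mathcal W_D\|_{\rm op}$.*

*(b) Every decomposition of $\mathcal W$ gives a decomposition of $\mathcal W_D$ with the same weights.*

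*Proof* (a) Let $U_k$ be the column space of $W_{(k)}$. Then $\mathcal W\in U_1\otimes\cdots\otimes U_K$. Hence $\mathcal W_D\in E_1\otimes\cdots\otimes E_M$, where $E_j=\bigotimes_{k\in D_j}U_k$ has dimension $\prod_{k\in D_j}r_k$. Relabel the blocks so that $E_1$ has the largest dimension. Expanding in orthonormal bases $(e_{j,b})_b$ of $E_2,\dots,E_M$ gives
$$\mathcal W_D=\sum_{b=(b_2,\dots,b_M)}v_b\otimes e_{2,b_2}\otimes\cdots\otimes e_{M,b_M}.$$
This sum has $\rho(D)$ terms, with weights $\|v_b\|_2$. By orthonormality,
$$\|v_b\|_2^2=\mathcal W_D(v_b,e_{2,b_2},\dots,e_{M,b_M})\le\|\mathcal W_D\|_{\rm op}\|v_b\|_2.$$

(b) In each term, merge the factors that belong to the same block. A tensor product of unit vectors is a unit vector. □

**Proof of Theorem 1:** Lemmas 3, 1 and 2, in this order, give
$$|\mathrm S|\,R_{\rm S}(l\circ\mathsf W)\le\Lambda\,\mathbb E_\sigma\sup_{\mathcal V\in\mathsf W}\langle\Sigma,\mathcal V\rangle\le\Lambda t\,\mathbb E_\sigma\|\Sigma_D\|_{\rm op}\le2\Lambda t\sqrt{N\log(4M)}.$$
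Since $\log(4M)\ge1$ and $\sqrt N\le\sum_j\sqrt{N_j}$, this proves (4). Lemma 4 and (2) give $\|\mathcal W_D\|_*\le\rho(D)\gamma_1(\mathcal W_D)$ in case (a) and $\|\mathcal W_D\|_*\le r_{cp}\gamma_1(\mathcal W_D)$ in case (b), for each permitted meaning of $\gamma_1$. Substituting into (4) finishes the proof. □

**Proof of Theorem 2:** Let $M_g$ and $N^{(g)}$ be the values of $M$ and $N$ for $D^{(g)}$, and put $h=\max_gN^{(g)}\log(4M_g)$.

We first show that at most $e^h$ of the norms $\mathcal Y\mapsto\|\mathcal Y_{D^{(g)}}\|_{\rm op}$ are distinct. Such a norm depends only on how the modes with $n_k\ge2$ are grouped. Let $K'$ be the number of these modes, and choose $q$ with $M_q$ largest. There are at most $M_q^{K'}$ groupings into at most $M_q$ blocks. A block containing $m$ of these modes has dimension at least $2^m\ge m$, so $K'\le N^{(q)}$. Therefore $M_q^{K'}\le e^h$.

Let $F=\max_g\|\Sigma_{D^{(g)}}\|_{\rm op}$. Summing (5) over the distinct norms gives $\mathbb E_\sigma e^{3sF/4}\le e^{2h+s^2/2}$. Jensen's inequality with $s=2\sqrt h$ yields
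$$\mathbb E_\sigma F\le\tfrac83\sqrt h\le3\max_g\mu(D^{(g)}).$$
By Lemmas 3 and 1, $|\mathrm S|\,R_{\rm S}(l\circ\mathsf W)\le\Lambda t\,\mathbb E_\sigma F$, which proves the first claim.

Placing all of $\mathcal W$ in one latent tensor shows that $\|\mathcal W\|_{\rm rl}\le\min_g\|\mathcal W_{D^{(g)}}\|_*$. Parts (a) and (b) now follow from Lemma 4 and (2). □

Finally, we justify the convention for $\gamma_1$ in part (b). The proofs above do not depend on this result. The example is the matrix multiplication tensor, whose spectral and nuclear norms were determined by Derksen [6].

**Theorem 3** *If $\gamma_1$ is replaced by the spectral norm, then Theorem 1(b) fails with any absolute constant in place of 2. It fails even for classes whose members all have the same CP rank, spectral norm and nuclear norm.*

*Proof* Let $d=n^2$, and define $\mathcal T\in\mathbb R^{d\times d\times d}$ by $\mathcal T(X,Y,Z)=\operatorname{tr}(XYZ)$ for $n\times n$ matrices $X,Y,Z$. We have $\operatorname{tr}(XYZ)\le\|X\|_{\rm F}\|Y\|_{\rm F}\|Z\|_{\rm F}$, with equality at $X=Y=Z=e_1e_1^\top$. Thus $\|\mathcal T\|_{\rm op}=1$. The exponent of matrix multiplication is less than $2.38$ [4], so the CP rank of $\mathcal T$ is $O(n^{2.38})$.

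Use no reshaping, let $\mathrm S$ contain all positions, and take $l(a,b)=b$. Let $\mathsf W$ consist of the tensors with mode-1 unfolding $QT_{(1)}$, where $Q$ is orthogonal. They share the CP rank and both norms of $\mathcal T$. The proposed bound would give $|\mathrm S|\,R_{\rm S}(l\circ\mathsf W)=O(n^{3.38})$.

Put $P=\Sigma_{(1)}T_{(1)}^\top$, and let $\tau_1,\dots,\tau_d$ be its singular values. Then
$$|\mathrm S|\,R_{\rm S}(l\circ\mathsf W)=\mathbb E\max_Q\langle P,Q\rangle=\mathbb E\sum_i\tau_i.$$
The rows of $T_{(1)}$ are indicator vectors of disjoint sets of size $n$. Hence the entries of $P$ are independent sums of $n$ signs, with variance $n$ and fourth moment at most $3n^2$. Expanding $\operatorname{tr}(PP^\top)$ and $\operatorname{tr}((PP^\top)^2)$ gives
$$\mathbb E\sum_i\tau_i^2=n^5,\qquad\mathbb E\sum_i\tau_i^4\le2d^2(d-1)n^2+3d^2n^2\le3n^8.$$
By Hölder's inequality,
$$\mathbb E\sum_i\tau_i\ge\frac{\big(\mathbb E\sum_i\tau_i^2\big)^{3/2}}{\big(\mathbb E\sum_i\tau_i^4\big)^{1/2}}\ge\frac{n^{3.5}}{\sqrt3}.$$
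This contradicts the proposed bound for large $n$. The ball of radius $\|\mathcal T\|_*$ contains $\mathsf W$, so the bound fails for that ball as well. □
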